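# Blind Load Balancing with One FCFS Queue per Server Can Lose Capacity under Arbitrarily Slow Turnover of Task Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Blind GB-PANDAS algorithm of Yekkehkhany and Nagi routes multi-type tasks to $M$ servers while learning their service rates. It is presented as robust to changing rates and as implementable with a single queue per server. We show that, if this queue is first-come-first-served (FCFS), no algorithm combines the two features with full throughput.

In our model, service times are at most $K$, and a slot brings a bounded number of tasks that can exceed $M$. Every $L$ slots the task types are replaced by an unknown rearrangement of a fixed catalog. For two servers, and for symmetric catalogs on any number of servers, we determine the capacity of FCFS algorithms as $L\to\infty$. It equals the capacity of a system in which one server's service times are never observed. Above it, the backlog grows linearly almost surely for every $L$. Over all catalogs, the worst-case fraction of capacity retained is $\Theta(1/(1+\min\{\sqrt K,K/M\}))$.

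With $N$ types, fixed service rates and time-varying arrival rates, the expected backlog of every FCFS algorithm can be made exponential in $N$. One priority waiting place per server removes both losses. For fixed $M$, $K$ and arrival bound, it gives expected backlog $O((N/\varepsilon)\log(2N/\varepsilon))$ at load $1-\varepsilon$, and full capacity as $L\to\infty$.

## 1 Introduction

In affinity load balancing, the time needed by a task depends on both its type and its server. Yekkehkhany and Nagi [1] study the blind version of the problem, in which arrival and service rates are unknown. Their algorithm routes each task on arrival and learns from completed tasks. Their stability theorem is stated for constant rates, but they also propose two extensions. First, the algorithm should tolerate changes in arrival and service rates. Second, the sub-queues at a server can be merged into one queue, at the cost only of priority scheduling.

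This paper asks whether any algorithm can deliver both extensions when the merged queue is served in order of arrival. The obstacle is that an FCFS server delays its feedback by its own workload. Once that workload outlasts the current task types, the server reports only on types that have stopped arriving. Routing errors then lengthen the queue further. A router can keep the other servers short, but a large backlog has to wait somewhere.

We obtain four results for bounded arrivals and bounded service times.

- **Exact capacity (Theorem 1).** Under slow turnover of task types, with two servers or a symmetric catalog, FCFS costs exactly the information about one server. The loss does not shrink as the turnover slows.
- **Worst case (Theorem 2).** We determine the largest possible loss, within a factor of 21, for all $M$ and $K$. Instability can occur at arbitrarily low load when $K$ is large.
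- **Finitely many types (Theorem 3).** With fixed service rates and changing arrival rates, every FCFS algorithm can be forced to an expected backlog of $2^{\Omega(N)}$. At loads above $35/36$, two servers with service times 1 and 2 suffice.
- **Upper bounds (Theorem 4).** With the other parameters fixed, FCFS can achieve $2^{O(N)}$. One priority waiting place per server reduces this to $O(N\log N)$ and restores full capacity under slow turnover.

The lower bounds need changing rates, so they do not address the constant-rate theorem of [1].

Section 2 gives the model and Section 3 our algorithm. Section 4 treats the limits of FCFS algorithms, and Section 5 proves the backlog upper bounds. Section 6 discusses related work and Section 7 concludes. The lemmas are proved in the Appendix.

## 2 System Model

There are $M\ge2$ servers and countably many task types. Time is slotted, and the system is empty at slot 0.

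**Service time distribution:** A type-$i$ task needs a random number of slots on server $m$, with distribution $F_{i,m}$ on $\{1,\dots,K\}$ and mean $s_{i,m}$. Service times are independent, and service is non-preemptive.

**Task arrival:** At most $C$ tasks arrive in a slot. Arrivals are independent across slots and independent of service times. The mean number of type-$i$ arrivals in slot $t$ is $\lambda_i(t)$. The *load is at most $\rho$* if, for every $t$, there are $\lambda_{i,m}\ge0$ with
$$\sum_m\lambda_{i,m}=\lambda_i(t)\ \ \forall i,\qquad \sum_i\lambda_{i,m}s_{i,m}\le\rho\ \ \forall m .$$
A type is *alive* from the first to the last slot in which its arrival rate is positive, and forever after the first if there is no last one.

In each slot, arrivals are routed first, and free servers then start tasks. Just before the arrivals of slot $t$, let $Q(t)$ be the number of tasks in the system and $V_m(t)$ the total remaining service time at server $m$. The system is *stable* if $\sup_t\mathbb E\,Q(t)<\infty$.

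### 2.1 Queueing Structure

A *blind algorithm* routes each task irrevocably on arrival. It sees task types, queue contents, service starts and completions. It may randomize and use unlimited memory, but it is not told the distributions $F_{i,m}$.

An *FCFS algorithm* is a blind algorithm under which every server processes its tasks in the order in which they were routed. The lower bounds allow servers to idle.

### 2.2 Turnover of Task Types

A *catalog* is a list of $n$ rows, with repetitions allowed. Each row gives one service time distribution per server. The catalog is *symmetric* if permuting the servers only permutes its rows.

In the *turnover model*, time is divided into epochs of $L$ slots. Each epoch has $n$ new types, matched to the rows by an independent, uniformly random, hidden bijection. The numbers of arrivals per slot are i.i.d. with mean $\lambda$, and exceed $M$ with positive probability. Each task independently receives a uniformly random type of its epoch. An algorithm may know the catalog, $L$ and the arrival distribution.

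Equivalently, one can reuse the same $n$ type names. Arrivals are then i.i.d., service distributions are reshuffled every $L$ slots, and each task keeps the distributions in force when it arrived.

### 2.3 Capacity with One Unobserved Server

For a positive $n\times M$ matrix $s$, let $\operatorname{cap}(s)$ be the largest $\lambda$ for which some row-stochastic matrix $x$ satisfies $\frac\lambda n\sum_jx_{j,m}s_{j,m}\le1$ for all $m$. By the minimax theorem,
$$\frac1{\operatorname{cap}(s)}=\max_y\varphi(s,y),\qquad \varphi(s,y)=\frac1n\sum_j\min_k y_ks_{j,k},\tag{1}$$
where $y$ ranges over probability vectors.

Now let $s$ be the matrix of means of the catalog. Define $s^{(m)}$ by replacing each entry $s_{j,m}$ of column $m$ with its average over all rows that have the same distributions as row $j$ outside server $m$. This is the best prediction of column $m$ from the other columns. Put
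$$\lambda^*=\operatorname{cap}(s),\qquad \lambda^\circ=\max_m\operatorname{cap}(s^{(m)}).$$
The load is $\lambda/\lambda^*$. Jensen's inequality in (1) gives $\lambda^\circ\le\lambda^*$.

**Example.** Take two servers and the deterministic rows $(1,1),(1,2),(2,1),(2,2)$. The mean row minimum is $5/4$, so $\lambda^*=8/5$ by symmetry. The first column of $s^{(1)}$ is identically $3/2$.

At $\lambda=14/9$, server 2 can take all tasks that need one slot there, and others at rate $1/9$. Server 1 can take the remaining rate $2/3$. The vector $y=(4/7,3/7)$ gives $\varphi(s^{(1)},y)=9/14$, so this is optimal. Hence $\lambda^\circ=14/9=\frac{35}{36}\lambda^*$.

## 3 The One-Seat Algorithm

The algorithm knows only $M$ and $K$. Each server has an FCFS queue and one additional waiting place, its *seat*. A routed task carries a *tag*, which estimates its service time, and an *uncertainty*. Let $W_m(t)$ be the sum of the tags of the tasks waiting at server $m$ at the beginning of slot $t$.

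**Routing Policy:** Consider a type-$i$ task arriving in slot $t$. Let $a$ be the number of type-$i$ tasks routed before it, and set $z=2+\min\{Q(t),a\}$. Suppose server $m$ has completed $\nu_m$ tasks of type $i$, with average service time $\bar s_m$. Define
$$\tau_m=\max\Big\{1,\ \bar s_m-K\sqrt{2\ln z/\nu_m}\Big\},$$
with $\tau_m=1$ if $\nu_m=0$. The task goes to a server $m$ minimizing $W_m(t)\tau_m$. Its tag is $\tau_m$ and its uncertainty is $w=(\ln z)/(\nu_m+1)$.

**Scheduling Policy:** A routed task takes the seat if the seat is empty or its occupant has smaller uncertainty. The task left without the seat, if any, joins the tail of the queue. A free server starts the seated task if there is one, and otherwise the head of its queue.

**Remark.** We average service times, whereas the update in [1] averages their reciprocals. The latter average converges to $\mathbb E[1/S]$, which differs from the rate $1/\mathbb E[S]$ unless $S$ is deterministic. None of our proofs uses a result of [1].

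## 4 Capacity of FCFS Algorithms

### 4.1 Preliminary Materials and Lemmas

We use Kingman's bound [2]: a random walk started at zero, whose i.i.d. steps have mean $-a<0$ and variance $\sigma^2$, has expected supremum at most $\sigma^2/(2a)$.

Suppose an epoch starts at slot $t$. Let $\mathcal G_t$ be generated by the algorithm's random seed and all data of earlier epochs: their bijections, their arrivals, and the time each of their tasks would need on each server. Then $V(t)$ is $\mathcal G_t$-measurable. Both lemmas below hold for every FCFS algorithm, even if epochs before $t$ had other lengths.

**Lemma 1.** *If an epoch of length $L$ starts at $t$ and $V_m(t)\ge L$, then for every probability vector $y$,*
$$\mathbb E\big[\langle y,V(t+L)-V(t)\rangle\mid\mathcal G_t\big]\ge L\big(\lambda\varphi(s^{(m)},y)-1\big).$$

The vector $y$ that certifies overload depends on which server is long, so an algorithm might hope to gain by moving the backlog between servers. The next lemma excludes this.

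**Lemma 2.** *Suppose that $M=2$ or the catalog is symmetric, and that $\lambda>\lambda^\circ$. There are $h,\gamma>0$, independent of $L$ and of the algorithm, with the following property. If a run of epochs of length $L$ starts at $t$ and $\|V(t)\|_1\ge hL$, then with probability at least $1/2$ given $\mathcal G_t$,*
$$\|V(t+\ell L)\|_1\ge\gamma\ell L\quad\text{for every epoch }\ell=1,2,\dots\text{ of the run.}$$

### 4.2 Capacity Theorem and Proof

**Theorem 1.** *Consider the turnover model.*

*(a) For every catalog, if $\lambda<\lambda^\circ$, then for all sufficiently large $L$ some FCFS algorithm is stable.*

*(b) Suppose that $M=2$ or the catalog is symmetric, and that $\lambda>\lambda^\circ$. There is $\gamma>0$ such that, for every $L$ and every FCFS algorithm, $\liminf_{t\to\infty}Q(t)/t\ge\gamma/K$ almost surely.*

**Proof:** (a) Say that $\lambda^\circ=\operatorname{cap}(s^{(1)})$, attained by $x$. By averaging, we may assume that row $j$ of $x$ depends only on the distributions of row $j$ at servers $2,\dots,M$. Routing by $x$ then gives the same loads under $s$ as under $s^{(1)}$. These loads are at most $\rho=\lambda/\lambda^\circ<1$.

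Servers never idle when they have work, and each epoch is handled in three steps.

1. For $\lceil\sqrt L\rceil$ slots, route uniformly at random.
2. For the next $CK\lceil\sqrt L\rceil$ slots, route everything to server 1, so that the other servers empty. Then assign to each type a row whose distributions on servers $2,\dots,M$ are closest to the empirical ones.
3. Route by $x$ for the rest of the epoch, with one exception. A task bound for a server $k\ge2$ is diverted to server 1 if $K$ times the number of tasks that $k$ would then hold exceeds the number of slots left.

For large $L$, servers $2,\dots,M$ are empty at every epoch boundary. The amounts of work $U_0,U_1,\dots$ sent to server 1 in successive epochs are therefore i.i.d. and bounded.

By the law of large numbers, step 2 identifies all distributions on servers $2,\dots,M$ with probability $1-o(1)$ as $L\to\infty$. On this event, the workload of a server $k\ge2$ during step 3 is dominated by that of a unit-rate queue with bounded i.i.d. input of mean at most $\rho$. Its expectation is $O(1)$ by Kingman's bound. Markov's inequality shows that a diversion with $j$ slots left has probability $O(1/j)$, so the expected diverted work is $O(\log L)$.

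Altogether, $\mathbb E\,U_\ell\le\rho L+o(L)<L$ for large $L$. Since
$$V_1((\ell+1)L)\le(V_1(\ell L)-L)^++U_\ell,$$
Kingman's bound gives stability.

(b) From any epoch boundary, with a fixed probability $p>0$, each of the next $\lceil h\rceil L$ slots brings more than $M$ tasks. This leaves $\|V\|_1\ge hL$. By Lemma 2, the event
$$\liminf_{\ell\to\infty}\|V(\ell L)\|_1/(\ell L)\ge\gamma$$
has conditional probability at least $p/2$ at every epoch boundary. By Lévy's zero-one law, it has probability one. Finally, $Q\ge\|V\|_1/K$, and $Q$ changes by a bounded amount within an epoch. ∎

### 4.3 The Worst-Case Loss of Capacity

**Theorem 2.** *Let $\kappa=\min\{\sqrt K,\,K/(M-1)\}$. Every catalog has $\lambda^\circ\ge\lambda^*/(1+\kappa)$. Some symmetric catalog with deterministic service times has $\lambda^\circ\le20\lambda^*/\kappa$.*

By Theorem 1, the fraction of capacity that FCFS algorithms can guarantee over all catalogs, as $L\to\infty$, thus lies between $1/(1+\kappa)$ and $21/(1+\kappa)$.

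**Proof:** Let $x$ be feasible at rate $\lambda^*$. It sends tasks to server 1 at rate at most one. Spreading those tasks evenly over the other servers avoids column 1 and gives loads at most $1+K/(M-1)$. Hence $\lambda^\circ\ge\lambda^*/(1+K/(M-1))$.

Next fix a probability vector $y$, and put $\theta=\sqrt K/2$ and $\sigma_j=\min_{k\ge2}y_ks_{j,k}$. Define
$$g_j=\begin{cases}\sigma_j,&\sigma_j\le\theta,\\ y_1s_{j,1},&\sigma_j>\theta.\end{cases}$$
Which case holds depends only on columns $2,\dots,M$, so $\varphi(s^{(1)},y)\le\frac1n\sum_jg_j$. In both cases,
$$g_j\le y_1s_{j,1}+\theta,\qquad g_j\le(1+y_1K/\theta)\,y_ks_{j,k}\quad(k\ge2).$$
Weighting these bounds by $x_{j,1}$ and $x_{j,k}$ gives
$$\lambda^*\varphi(s^{(1)},y)\le y_1+\theta+(1-y_1)(1+y_1K/\theta)\le1+\theta+\frac K{4\theta}=1+\sqrt K .$$
By (1), this completes the first assertion.

The second assertion is trivial for $K\le2$. For $K\ge3$, put
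$$b=\lfloor M/2\rfloor,\qquad q=\lceil\sqrt K\rceil,\qquad r=\min\{bq,K-1\},$$
so that $1<r<K$. For every set $S$ of $b$ servers, include a *parent* row equal to $K$ on $S$ and to $r$ elsewhere. For every $m\in S$, also include $q$ copies of the parent with its entry at $m$ changed to 1.

This catalog is symmetric, and its mean row minimum is $(r+bq)/(1+bq)\le2$. Routing each task to a uniformly random fastest server shows that $\lambda^*\ge M/2$.

Rows with a 1 at server 1 form at least a $1/(2M)$ fraction of the catalog. Outside server 1, such a row agrees only with its copies and its parent. Its first entry in $s^{(1)}$ is therefore $(q+K)/(q+1)\ge\sqrt K/3$, and its other entries are at least $r$. Considering these rows alone gives
$$\frac{\lambda^\circ}{2M}\le\frac3{\sqrt K}+\frac{M-1}r\le\frac5\kappa,$$
where we used $M-1\le2b$ and $K-1\ge K/2$. Thus $\lambda^\circ\le10M/\kappa\le20\lambda^*/\kappa$. ∎

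### 4.4 Finitely Many Types with Fixed Service Rates

The proof of Theorem 1(b) waits for a burst that is rare when $L$ is large. Epochs of increasing length need only a burst of constant size.

**Theorem 3.** *Fix a catalog and an arrival distribution as in Theorem 1(b). There is $c_0>0$ such that the following holds for every $N\ge n$ and every FCFS algorithm. Some system with at most $N$ types, fixed service distributions taken from the catalog, and time-varying arrival rates of load at most $\lambda/\lambda^*$ has*
$$\sup_t\mathbb E\,Q(t)\ge c_02^{c_0N}.$$
*This holds even if all arrival rates are announced in advance.*

The example of Section 2.3 gives this bound for $M=K=2$ at any load in $(35/36,1)$. Theorem 2 gives it for any $M$ at any load in $(0,1)$, provided $K$ is large enough.

**Proof:** Take $h,\gamma$ from Lemma 2. Put $\ell_0=\lceil4h/\gamma\rceil$ and $J=\lfloor(N/n-1)/\ell_0\rfloor$. Begin with one epoch of length $\lceil h\rceil$. With a fixed probability $p>0$, it ends with $\|V\|_1\ge h$.

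For $j=0,\dots,J-1$, run $\ell_0$ epochs of length $4^j$. Then stop all arrivals, at a slot that we call $T$. At most $N$ types are used.

If run $j$ starts with $\|V\|_1\ge h4^j$, then by Lemma 2 it ends with $\|V\|_1\ge h4^{j+1}$ with conditional probability at least $1/2$. Hence
$$\mathbb E\,Q(T)\ge p\,2^{-J}\,h4^J/K=(ph/K)\,2^J.$$
This expectation averages over the bijections, so some fixed choice of them satisfies the same bound. The arrival rates do not depend on that choice. ∎

## 5 Backlog of the One-Seat Algorithm

### 5.1 Preliminary Materials and Lemmas

In this section the load is at most $1-\varepsilon$, with $0<\varepsilon<1$. We assume that, for some $N\ge1$ and $\delta\ge0$,
$$\text{at most }N+\delta(t-u)\text{ types are alive at some slot of }[u,t],\quad\text{for all }u\le t.\tag{2}$$
A system with $N$ types satisfies (2) with $\delta=0$. The turnover model satisfies it with $N=2n$ and $\delta=n/L$. The letter $c$ denotes constants that are at least 1, are bounded by a polynomial in $M,K,C$, and may change between occurrences.

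Set
$$\eta=\frac{\varepsilon}{4(C+2M)},\qquad \psi(w)=\min\{K,(4K\sqrt w-\eta)^+\}.$$
Given $u\le t$, let $I$ be the set of types alive at some slot of $[u,t]$. Let $\Gamma(v)$ be the sum of $\psi(w)$ over all tasks arriving in slots $u+1,\dots,v-1$, where $w$ is the task's uncertainty.

**Lemma 3.** *Use the routing policy of Section 3, with either its scheduling policy or non-idling FCFS. For every $t$ there are a random slot $u\le t$ and a random variable $Y\ge0$ with $\mathbb E\,Y\le c/\varepsilon$ such that, almost surely, for $u\le v\le t$,*
$$Q(v)+\varepsilon(v-u)\le Y+\frac c\varepsilon\big(|I|+\ln(t-u+2)\big)+c\,\Gamma(v).$$

**Lemma 4.** *Let $z_i$ be the largest value of $z$ among type-$i$ tasks arriving in slots $u+1,\dots,t-1$, with $z_i=2$ if there are none. Under the one-seat algorithm, for all $u\le t$,*
$$\Gamma(t)\le c+\frac c\varepsilon\sum_{i\in I}\ln z_i .$$

### 5.2 Backlog Theorem and Proof

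**Theorem 4.** *Let the load be at most $1-\varepsilon$.*

*(a) If (2) holds with $\delta\le\varepsilon^2/(c\ln(2/\varepsilon))$, then the one-seat algorithm satisfies*
$$\sup_t\mathbb E\,Q(t)\le c\,\frac N\varepsilon\ln\frac{2N}\varepsilon .$$
*In particular, it stabilizes the turnover model for every catalog and every $\lambda\le(1-\varepsilon)\lambda^*$, provided $L\ge cn\varepsilon^{-2}\ln(2/\varepsilon)$.*

*(b) If there are $N$ types in total, then the same routing policy with non-idling FCFS servers satisfies*
$$\sup_t\mathbb E\,Q(t)\le c^{MN}\varepsilon^{-2}\ln(2/\varepsilon).$$

**Proof:** Fix $t$ and take $u,Y$ from Lemma 3. Put $P=Q(t)+\varepsilon(t-u)$ and $\bar z=2+MP/\varepsilon$. At most $M$ tasks leave per slot, so every task arriving in $[u,t]$ has $z\le\bar z$. Also $t-u+2\le\bar z$. By concavity,
$$\ln z\le\ln b+(z-2)/b\qquad(z,b\ge2).\tag{3}$$

(a) At most $N$ types are alive at $u$, and for them we use $z_i\le\bar z$. The other types in $I$ have no arrivals up to slot $u$, so their values $z_i-2$ sum to at most $C(t-u)\le CP/\varepsilon$.

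Combine Lemmas 3 and 4, and apply (3) with $b=b_1$ to $\bar z$ and with $b=b_2$ to the other $z_i$. For all $b_1,b_2\ge3$,
$$P\le Y+\frac c\varepsilon\big(N\ln b_1+|I|\ln b_2\big)+\frac c{\varepsilon^2}\Big(\frac{NM}{b_1}+\frac C{b_2}\Big)P .$$
With this value of $c$, choose $b_1=4cNM/\varepsilon^2$ and $b_2=4cC/\varepsilon^2$. The last term becomes $P/2$.

By (2), $|I|\le N+\delta P/\varepsilon$. The hypothesis on $\delta$, with a large enough constant, gives $c\delta\varepsilon^{-2}\ln b_2\le1/4$. Hence
$$P/4\le Y+(cN/\varepsilon)\ln(b_1b_2),$$
and taking expectations proves (a).

(b) Put $\nu^*=\lceil16K^2\eta^{-2}\ln\bar z\rceil$. A task arriving in $[u,t]$ has $\psi(w)=0$ if its server has already completed $\nu^*$ tasks of its type.

For a type-server pair $p$, let $v_p$ be the arrival slot of its $\nu^*$-th task after slot $u$, or $\infty$ if there is none. Under FCFS, that task and all earlier ones at its server finish within $K(Q(v_p)+C)$ slots. The pair therefore contributes at most
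$$K\nu^*+\mathbf 1\{v_p<v\}\,CK^2(Q(v_p)+C)$$
to $\Gamma(v)$. With $H=Y+cN\varepsilon^{-2}\ln\bar z$, Lemma 3 yields
$$Q(v)+\varepsilon(v-u)\le H+c\sum_{p:\,v_p<v}Q(v_p)\qquad(u\le v\le t).$$

There are at most $MN$ pairs. Induction over the slots $v_p<t$ in increasing order gives $P\le GH$, where $G=(1+c)^{MN}$. Applying (3) with $b=2GcNM/\varepsilon^3$ gives
$$P/2\le G\big(Y+cN\varepsilon^{-2}\ln b\big).$$
Taking expectations proves (b). ∎

## 6 Related Work

Routing by weighted workload appears in Stolyar [3] and in Xie, Yekkehkhany and Lu [4]. Learning unknown service rates is studied by Krishnasamy et al. [5] and, for dispatching, by Choudhury et al. [6].

The closest positive results keep tasks in central queues, where feedback does not wait behind a server's backlog. Freund, Lykouris and Weng [7] prove a transient cost of learning of $\tilde O(1/\varepsilon)$ for stationary systems, and a lower bound linear in the number of servers. We borrow their device of ignoring estimation errors smaller than the slack. Yang, Srikant and Ying [8] allow changing rates and bounded non-preemptive service, with a throughput loss that vanishes as the changes slow down. Our tags have the form of their truncated lower confidence bounds. Theorem 1 shows that, with immediate routing to FCFS servers, the loss caused by change need not vanish.

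Feedback delayed by queueing is studied by Fu and Modiano [9] and by Lykouris and Weng [10]. In those works the unknown quantities are rewards or costs. The seat adapts the one-task priority queue that Lykouris and Weng use to obtain labels. Here the unknown quantity is the work itself, so estimation errors lengthen the feedback delay directly.

Ying and Shakkottai [11] characterize throughput under exogenous information delays. We are not aware of an earlier capacity characterization in which the delay of service time information is generated by the backlog.

## 7 Conclusion and Future Work

When task types change, the order of service determines how soon a blind router learns. A single FCFS queue per server can lose most of the capacity, and can force a backlog exponential in the number of types. One priority waiting place per server prevents both effects.

For asymmetric catalogs with at least three servers, we have shown that rates below $\lambda^\circ$ are achievable under slow turnover, but not that higher rates are impossible. It remains open whether circulating the backlog among servers can help there.

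## Appendix

### A. Proof of Lemma 1

Fix a task of the epoch. Let $j$ be its row and $R_k$ the indicator that it is routed to server $k$. Its own service time is unobserved when it is routed, so the expected work it adds to server $k$ is $\mathbb E[R_ks_{j,k}\mid\mathcal G_t]$.

Let $\mathcal H$ be generated by $\mathcal G_t$, the epoch's arrivals and their types, and the distributions and potential service times of the new types and tasks on all servers other than $m$. Since $V_m(t)\ge L$, no new task starts on server $m$ during the epoch. Every routing decision of the epoch is therefore $\mathcal H$-measurable.

Given $\mathcal H$, the bijection is uniform among those consistent with the distributions outside $m$. Thus $\mathbb E[s_{j,m}\mid\mathcal H]=s^{(m)}_{j,m}$. The expected $y$-weighted work of the task is then
$$\mathbb E\Big[\sum_kR_ky_ks^{(m)}_{j,k}\,\Big|\,\mathcal G_t\Big]\ge\mathbb E\big[\min_ky_ks^{(m)}_{j,k}\big]=\varphi(s^{(m)},y).$$
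The same computation holds conditionally on the numbers of arrivals in the slots of the epoch, whose total has mean $\lambda L$. Each server removes at most $L$ units of work, and the lemma follows. ∎

### B. Proof of Lemma 2

By (1) and continuity, there are $\gamma>0$ and strictly positive probability vectors $y^1,\dots,y^M$ with $\lambda\varphi(s^{(m)},y^m)\ge1+4\gamma$. They can be chosen in the form
$$y^m=a+\beta e_m,\qquad a\in\mathbb R^M,\quad|\beta|\le1,$$
where $e_m$ is the $m$-th unit vector. For $M=2$, take $a=(y^2_1,y^1_2)$ and $\beta=y^1_1-y^2_1$. For a symmetric catalog, average $y^1$ over the permutations that fix server 1. This does not decrease the concave function $\varphi(s^{(1)},\cdot)$. Then obtain $y^m$ by exchanging coordinates 1 and $m$.

Put $\theta=\gamma/(CK)^2$ and, for $v\ge0$,
$$f(v)=\langle a,v\rangle+\frac\beta\theta\ln\sum_me^{\theta v_m}.$$
If $v_m$ is a largest coordinate of $v$, then
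$$|f(v)-\langle y^m,v\rangle|\le\theta^{-1}\ln M.\tag{4}$$
Thus $f(v)\to\infty$ if and only if $\|v\|_1\to\infty$.

Let $p_m=e^{\theta v_m}/\sum_ke^{\theta v_k}$. The gradient of $f$ is the probability vector $\sum_mp_my^m$. Its second derivative in a direction $\Delta$ is $\beta\theta$ times the variance of the coordinates of $\Delta$ under $p$.

Let $v=V/L$ at the start of an epoch, and let $\Delta$ be its change over the epoch, so that $-1\le\Delta_m\le CK$. By Lemma 1, the conditional mean of $\langle y^m,\Delta\rangle$ is at least $4\gamma$ when $v_m\ge1$. It is always at least $-1$. The servers with $v_m<1$ have total $p$-weight
$$\pi\le Me^{\theta(1-\max_kv_k)}.$$
By Taylor's theorem, the conditional drift of $f$ is at least $4\gamma(1-\pi)-\pi-\gamma/2$. Hence there is $f_0\ge\theta^{-1}\ln M$, independent of $L$, such that the drift is at least $2\gamma$ whenever $f(v)\ge f_0$.

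Let $D_\ell$ be the martingale part of the change of $f$ over the first $\ell$ epochs. Its increments are at most $2CK$ in absolute value. For $x\ge0$, Azuma's inequality gives
$$\mathbb P(D_\ell<-x-\gamma\ell\mid\mathcal G_t)\le\exp\Big(-\frac{2x\gamma+\gamma^2\ell}{8C^2K^2}\Big).$$
Choose $x$ so that these bounds sum over $\ell\ge1$ to at most $1/2$. Choose $h$ so that $\|v\|_1\ge h$ implies $f(v)\ge f_0+x$.

If none of these deviations occurs, induction shows that $f\ge f_0+\gamma\ell$ after $\ell$ epochs. By (4), $\|v\|_1\ge\gamma\ell$ at that time. ∎

### C. Proof of Lemma 3

**Estimation errors.** For each pair $(i,m)$, generate an i.i.d. sequence of service times, used in the order in which tasks start. Let $\bar s_{i,m}(\nu)$ be the average of its first $\nu$ terms. Let $Z_i$ be the least $z\ge1$ such that
$$|\bar s_{i,m}(\nu)-s_{i,m}|\le K\sqrt{2\ln z/\nu}+\eta\quad\text{for all }m\text{ and all }\nu\ge1 .$$
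The $Z_i$ are independent. With $\zeta=2\sqrt MK/\eta$, Hoeffding's inequality gives
$$\mathbb P(Z_i>z)\le2Mz^{-4}\sum_{\nu\ge1}e^{-2\nu\eta^2/K^2}\le(\zeta/2)^2z^{-4}.$$
They are therefore dominated by i.i.d. variables with tail $\min\{1,(\zeta/2)^2z^{-4}\}$. These have second moment $\zeta$ and mean at most $\zeta$.

For fixed $t$, the sets $I$ are deterministic and nested as $u$ varies. Enumerate the types so that each of these sets is an initial segment. Kingman's bound, applied to the dominating variables minus $2\zeta$, gives $Y_1\ge0$ with $\mathbb E\,Y_1\le1/2$ and
$$\sum_{i\in I}Z_i\le2\zeta|I|+Y_1\quad\text{for all }u\le t.\tag{5}$$

Call a type-$i$ task *good* if its value of $z$ is at least $Z_i$, and *bad* otherwise. A good task has $\tau_m\le s_{i,m}+\eta$ for every $m$. At its chosen server it also has $s_{i,m}-\tau_m\le4K\sqrt w+\eta$, including when $\nu_m=0$. Hence
$$(s_{i,m}-\tau_m-2\eta)^+\le\psi(w).\tag{6}$$

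**Drift.** Let $X_m(v)$ be $W_m(v)$ plus the remaining time of the task in service at $m$. Put $\Phi=\|X\|_2$ and $D=(C+M)K$. Then $Q/\sqrt M\le\Phi\le KQ$. Let $y=X(v)/\Phi(v)$, with $y=0$ if $\Phi(v)=0$.

In slot $v$, the coordinate $X_m$ gains the tags routed to $m$. It gains $S-\tau$ if a task with service time $S$ and tag $\tau$ starts there. It loses 1 if the server works, which it does whenever $y_m>0$. The total change $\Delta$ has $\|\Delta\|_2\le D$. For $\Phi(v)>0$,
$$\Phi(v+1)-\Phi(v)\le\langle y,\Delta\rangle+D^2/(2\Phi(v)).$$

Put $\pi_i=\min_my_ms_{i,m}$. The load assumption gives $\sum_i\lambda_i(v)\pi_i\le(1-\varepsilon)\|y\|_1$. Since $0\le X_m-W_m\le K$, the routing policy ensures that a good type-$i$ arrival adds at most $\pi_i+\eta+K^2/\Phi(v)$ to $\langle y,\Delta\rangle$. A bad arrival adds at most $K$.

Let $A_i(v)$ be the number of type-$i$ arrivals in slot $v$, and define
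$$\xi(v)=\sum_i\big(A_i(v)-\lambda_i(v)\big)\pi_i+\sum_{\text{starts}}y_m(S-s_{i,m}).$$
The last sum runs over the tasks starting in slot $v$, each with its own type $i$ and server $m$. We have $|\xi(v)|\le D$. The $\xi(v)$ are martingale differences for the filtration that reveals a service time when the task starts.

Set $B=8D^2/\varepsilon$. If $\Phi(v)\ge B$, then $\|y\|_1\ge1$ and $(CK^2+D^2/2)/\Phi(v)\le\varepsilon/4$. Since $(C+2M)\eta=\varepsilon/4$, we obtain
$$\Phi(v+1)-\Phi(v)\le-\frac\varepsilon2+\xi(v)+K\cdot\#\{\text{bad arrivals in slot }v\}+\sum_{\text{starts}}(s_{i,m}-\tau-2\eta)^+.\tag{7}$$

**Noise.** Let $\theta=\varepsilon/(2D^2)$. For each fixed $u$, Hoeffding's lemma shows that $\exp\big(\theta\sum_{j=u+1}^{v-1}(\xi(j)-\varepsilon/4)\big)$ is a supermartingale in $v$. Define
$$Y_2=\max_{0\le u\le v\le t}\Big[\sum_{j=u+1}^{v-1}\big(\xi(j)-\varepsilon/4\big)-\frac2\theta\ln(t-u+1)\Big]\ge0 .$$
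The maximal inequality and a union bound over $u$ give $\mathbb P(Y_2>x)\le2e^{-\theta x}$. Hence $\mathbb E\,Y_2\le2/\theta$.

**Summation.** Let $u\le t$ be the last slot in which either $\Phi(u)<B$, or $Q(u)<Z_i$ for some type $i$ alive at $u$. Slot 0 qualifies, so $u$ exists. Both $Q(u)$ and $Q(u+1)$ are at most
$$\sqrt MB+\sum_{i\in I}Z_i+C.$$

A type-$i$ task arriving in slots $u+1,\dots,t$ sees $Q\ge Z_i$. It can therefore be bad only if fewer than $Z_i-2$ tasks of its type preceded it. These slots contain at most $\sum_{i\in I}Z_i$ bad arrivals.

For $u<v\le t$, sum (7) over slots $u+1,\dots,v-1$. In the sum over starts, charge $K$ to each bad task and to each task present at the beginning of slot $u+1$. Use (6) for all other tasks. This gives
$$\Phi(v)+\frac\varepsilon4(v-u-1)\le2KQ(u+1)+2K\sum_{i\in I}Z_i+Y_2+\frac2\theta\ln(t-u+1)+\Gamma(v).$$
Now apply (5), the bound on $Q(u+1)$, and $Q\le\sqrt M\Phi$. The lemma follows with $Y=c(Y_1+Y_2)$. The case $v=u$ follows from (5) and the bound on $Q(u)$. ∎

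### D. Proof of Lemma 4

Group the tasks routed to a server according to the first service start there in or after their arrival slot. A group arrives within $K$ consecutive slots, so it has at most $CK$ members. The seat is empty just after every start. The task started for a group is therefore a member of that group with the largest uncertainty. Call it the group's *probe*.

Among the tasks counted in $\Gamma(t)$, at most $2CK$ have a probe that arrived outside slots $u+1,\dots,t-1$. They contribute at most $2CK^2$. Since $\psi$ is nondecreasing, every other group contributes at most $CK\psi(w)$, where $w$ is the uncertainty of its probe.

Consider the probes of type $i$ at server $m$ that arrive in these slots. The $j$-th arrives after the $(j-1)$-th has started, and hence after the first $j-2$ have finished. It therefore has $\nu_m+1\ge\max\{1,j-1\}\ge j/2$, so $w\le2\ln z_i/j$.

With $\alpha=K\sqrt{32\ln z_i}$, the sum of $\psi(w)$ over these probes is at most
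$$\sum_{j\ge1}\Big(\frac\alpha{\sqrt j}-\eta\Big)^+\le\int_0^{\alpha^2/\eta^2}\Big(\frac\alpha{\sqrt x}-\eta\Big)dx=\frac{\alpha^2}\eta .$$
Summing over servers and types gives
$$\Gamma(t)\le2CK^2+\frac{32CMK^3}\eta\sum_{i\in I}\ln z_i,$$
which proves the lemma. ∎
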